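\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title[A first-return proof of asymptotic freeness]{A first-return proof of the asymptotic freeness of elliptic and deterministic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adhikari and Bose proved that independent elliptic matrices, whose entries have uniformly bounded moments of all orders, converge to free elliptic elements. For Gaussian entries they also proved asymptotic freeness from deterministic matrices that converge jointly in $*$-distribution. We obtain both statements, without the Gaussian hypothesis, from one short argument: cut a closed walk at its first return and compute one variance. We also show that a product of $m\ge2$ free elliptic elements has the $*$-distribution of the $m$-th power of a circular element. This reduces its Brown measure to the known circular case.
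\end{abstract}

\maketitle

\section{Introduction}

\emph{Asymptotic freeness} allows one to compute the limiting mixed moments of several large matrices from their separate limits. Voiculescu \cite{V91} discovered it for Gaussian matrices, and Dykema \cite{Dyk} extended it to Wigner matrices together with block diagonal constant matrices. Wigner matrices together with general constant matrices of bounded norm are treated in \cite[Theorem 5.4.5]{AGZ} and \cite[Chapter 4]{MSbook}. Speicher \cite{Sblog} has remarked on how complicated the proofs of this last result are, and has asked for a simple one.

In an elliptic matrix, the symmetry of a Wigner matrix is relaxed to a fixed correlation $\rho$ between opposite entries. The main theorem of Adhikari and Bose \cite[Theorem 2]{AB} has two parts. Independent elliptic matrices with uniformly bounded moments converge to free elliptic elements. If they are Gaussian, they are moreover asymptotically free from any constant matrices that converge jointly in $*$-distribution.

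The proofs known to us of results of this kind follow two main routes. The first expands a mixed moment completely and decides which partitions survive. In \cite{AB} this takes a separate argument for each part. These arguments use Wick's formula, the genus inequality, Wigner's theorem, an induction to discard the pairings that produce transposes, and the Kreweras complement. For Gaussian matrices, crossing pairings can also be discarded by trace inequalities \cite[Section 7.1]{BBvH}. For non-Gaussian matrices mixed with constant ones, \cite{MSbook} relies on the bounds for graph sums in \cite{MS}. The second route derives the Schwinger--Dyson recursion for \emph{expected} traces by integration by parts; see \cite[Section 5.4]{AGZ}, \cite{CD} and \cite{PS}. It needs a concentration theorem to factor the expectation of a product of traces. For non-Gaussian entries it also needs a cumulant expansion or a comparison with the Gaussian case.

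We aim at the same recursion, but prove it for the \emph{random} traces. A diagonal entry of a product of matrices is a sum over closed walks, and we sort these by the time of their first return. This gives the exact identity \eqref{eq:return}. One variance computation and a crude norm bound turn it into the recursion. Thus there are no partitions to classify, no expectation to factor, and no Gaussian case to treat first. Both parts of the theorem come out together, and the Gaussian hypothesis disappears (Theorem \ref{thm:main}). The proof quotes no theorem about random matrices. From free probability it uses only the definitions and the two elementary facts in Section \ref{sec:pre}.

The ingredients are classical. Removing a row and a column and then estimating a quadratic form is the usual way to study a resolvent \cite{BS}, and \eqref{eq:return} is the counterpart for words of the Schur complement formula. Anderson \cite{And} treats polynomials in Wigner matrices by resolvent identities, after linearization. These works and the Schwinger--Dyson proofs above are the closest in method. Our simplification is to remove the row and column in the word itself. Then nothing has to be linearized or inverted, and induction on the length replaces the stability analysis of a fixed point equation.

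Adhikari and Bose also computed the Brown measure of a product of at least two free elliptic elements \cite[Theorem 5]{AB}. The same law had appeared as a limiting spectral distribution in \cite{BJW} and \cite{ORSV}. The recursion reduces this computation to the known Brown measure of one circular element (Theorem \ref{thm:brown}). The results of \cite{AB} on varying correlations and on rectangular matrices are not considered here.

Section \ref{sec:pre} fixes the terminology and Section \ref{sec:results} contains the statements. Sections \ref{sec:main} and \ref{sec:brown} prove Theorems \ref{thm:main} and \ref{thm:brown}.

\section{Preliminaries}\label{sec:pre}

A non-commutative probability space (NCP) $(\mathcal A,\vp)$ is here a unital $*$-algebra with a state. An element $a$ is \emph{centred} if $\vp(a)=0$. Given several families of elements, an \emph{alternating product} is a product $a_1\cdots a_r$, $r\ge1$, in which each factor is a centred $*$-polynomial in one family, and neighbouring factors come from different families. The families are \emph{free} if $\vp$ vanishes on all alternating products. By centring the factors of a monomial and using induction on their number, one sees that $1$ and the alternating products span all $*$-polynomials. In particular, the joint $*$-moments of free families are determined by their separate $*$-moments.

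A self-adjoint element $s$ is \emph{semi-circular} if its odd moments vanish and $\vp(s^{2q})$ is the $q$-th Catalan number. If $s,s'$ are free semi-circular elements and $-1\le\rho\le1$, then
\[
e=\sqrt{\tfrac{1+\rho}{2}}\,s+\mathrm i\sqrt{\tfrac{1-\rho}{2}}\,s'
\]
is \emph{elliptic} with parameter $\rho$. For $\rho=0$ it is \emph{circular}. Multiplying out gives
\begin{equation}\label{eq:second}
\vp(e)=0,\qquad \vp(ee)=\vp(e^*e^*)=\rho,\qquad \vp(ee^*)=\vp(e^*e)=1.
\end{equation}

\begin{fact}[Catalan recursion]\label{ft:catalan}
If $s$ is semi-circular and $k\ge0$, then
\[
\vp(s^{k+1})=\sum_{t=1}^k\vp(s^{t-1})\vp(s^{k-t}).
\]
\end{fact}

\begin{fact}[Free products]\label{ft:product}
Any NCP can be enlarged to contain any finite number of semi-circular elements such that these elements and the original algebra are free. If $\vp$ is a trace on each of several free subalgebras, then it is a trace on the algebra they generate.
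\end{fact}

Both facts can be found in \cite[Lectures 2, 5 and 6]{NS}.

For an $n\times n$ matrix $M$ we write $\tr M=\frac1n\Tr M$, and $\|M\|$ is the operator norm. Every entry of $M$, and hence $\tr M$, is at most $\|M\|$ in modulus. A tuple of random matrices \emph{converges in $*$-distribution} to a tuple in $(\mathcal A,\vp)$ if $\E\tr W\to\vp(w)$ for every word $W$ in the matrices and their adjoints. Here $w$ is the same word in the limiting elements. The empty word is the identity.

\section{Main results}\label{sec:results}

We call $A_n=(a_{ij})_{1\le i,j\le n}$ an \emph{elliptic matrix} with parameter $\rho\in[-1,1]$ if its entries satisfy the assumption below, and we put $\overline A_n=A_n/\sqrt n$.

\begin{assumption}\label{as:entries}
The diagonal entries $a_{ii}$ and the pairs $(a_{ij},a_{ji})$, $i<j$, are all independent. Further,
\[
\E a_{ij}=0,\qquad \E|a_{ij}|^2=1,\qquad \E[a_{ij}a_{ji}]=\rho\ \text{ for } i\ne j,
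\]
and $\sup_{i,j}\E|a_{ij}|^p<\infty$ for every $p\ge1$.
\end{assumption}

For real entries this is Assumption 1(i) of \cite{AB}. We allow complex entries too, as this costs nothing. The entries need not be identically distributed.

\begin{theorem}\label{thm:main}
Let $A_n^{(1)},\dots,A_n^{(m)}$ be independent matrices satisfying Assumption \ref{as:entries} with parameters $\rho_1,\dots,\rho_m$. Let $D_n^{(1)},\dots,D_n^{(\ell)}$, $\ell\ge0$, be deterministic complex matrices that converge jointly in $*$-distribution to $d_1,\dots,d_\ell$. Then
\[
\overline A_n^{(1)},\dots,\overline A_n^{(m)},D_n^{(1)},\dots,D_n^{(\ell)}
\ \xrightarrow{\ *\text{-dist}\ }\ e_1,\dots,e_m,d_1,\dots,d_\ell,
\]
where $e_r$ is elliptic with parameter $\rho_r$ and $e_1,\dots,e_m,\{d_1,\dots,d_\ell\}$ are free. In fact, for every word $W$ in these matrices and their adjoints,
\begin{equation}\label{eq:Lp}
\tr W\longrightarrow\vp(w)\quad\text{in $L^p$, for every } 1\le p<\infty.
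\end{equation}
\end{theorem}

The two parts of \cite[Theorem 2]{AB} are the case $\ell=0$ and the case of Gaussian entries. As in \cite{AB}, no bound on the norms of the $D_n^{(j)}$ is assumed, and nothing is assumed about their mixed moments with their transposes. Taking every $\rho_r=1$ gives the asymptotic freeness of deterministic matrices and real or complex Wigner matrices satisfying Assumption \ref{as:entries}.

The second theorem contains \cite[Theorem 5]{AB}. For $a$ in a von Neumann algebra with a faithful normal tracial state $\vp$, the \emph{Brown measure} $\mu_a$ is $\frac1{2\pi}$ times the distributional Laplacian of $\lambda\mapsto\vp(\log|a-\lambda|)$.

\begin{theorem}\label{thm:brown}
Let $m\ge2$, and let $e_1,\dots,e_m$ be free elliptic elements of such an algebra, with parameters in $[-1,1]$. Then $e_1\cdots e_m$ has the same $*$-distribution as $c^m$, where $c$ is circular. Its Brown measure is invariant under rotations, and
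\[
\mu_{e_1\cdots e_m}(\{z:|z|\le t\})=\min\{t^{2/m},1\},\qquad t\ge0.
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Fact \ref{ft:product}, choose semi-circular elements such that $s_1,\dots,s_{2m},\{d_1,\dots,d_\ell\}$ are free, and form $e_r$ from $s_{2r-1}$ and $s_{2r}$. Grouping free families preserves freeness, so these $e_r$ are as in the theorem. On the $*$-algebra generated by the $d_j$, the state $\vp$ is a limit of traces. Hence, by Fact \ref{ft:product}, it is a trace on the $*$-algebra generated by all these elements.

The matrices $\overline A_n^{(r)}$ and their adjoints are called \emph{random letters}. The $D_n^{(j)}$ and their adjoints are called \emph{constant letters}. We write letters and words in capitals, and the corresponding elements of $\mathcal A$ in lower case. Let $X$ be a random letter. By \eqref{eq:second}, independence and freeness,
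\begin{equation}\label{eq:cov}
\vp(xy)=\begin{cases}
n\,\E[X_{ij}Y_{ji}]\ \text{ for all } i\ne j,&\text{if $Y$ is a random letter},\\
0,&\text{if $Y$ is a constant letter}.
\end{cases}
\end{equation}
In particular $|\vp(xy)|\le1$. Put
\[
K=\max\{1,\ \|Y\|:Y\text{ is a letter}\}.
\]
Constants, whether written $C$ or implied by $O(\cdot)$, never depend on $n$ or on a matrix index.

We use three standard observations, whose short proofs follow that of the theorem. The first is the Schwinger--Dyson recursion for the limit; compare \cite{V98} and \cite[Section 5.4]{AGZ}.

\begin{lemma}\label{lem:limit}
If $X$ is a random letter and $Y_1,\dots,Y_k$, $k\ge0$, are any letters, then
\[
\vp(xy_1\cdots y_k)=\sum_{t=1}^k\vp(xy_t)\,\vp(y_1\cdots y_{t-1})\,\vp(y_{t+1}\cdots y_k).
\]
\end{lemma}

The second says that powers of $K$ are harmless.

\begin{lemma}\label{lem:norm}
For all $p\ge1$ and $\epsilon>0$ we have $\E K^p=O(n^\epsilon)$.
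\end{lemma}

The third is the usual variance bound for a quadratic form; compare \cite[Appendix B]{BS}. Let $\mathcal F_i$ be the $\sigma$-field generated by those entries of the random letters that lie neither in row $i$ nor in column $i$.

\begin{lemma}\label{lem:form}
If $X$ is a random letter, $Y$ is any letter and $B$ is an $\mathcal F_i$-measurable matrix, then
\[
\E\bigl|(XBY)_{ii}-\vp(xy)\tr B\bigr|^2\le\frac Cn\,\E\bigl[K^2\|B\|^2\bigr].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove \eqref{eq:Lp} by induction on the length of $W$. If $W$ has no random letter, it holds by hypothesis. Otherwise, since $\tr$ and $\vp$ are traces, we may assume that $W=XY_1\cdots Y_k$ with $X$ random. Fix an index $i$, and let $Q$ be the identity matrix with its $(i,i)$ entry replaced by $0$. Put
\[
U_t=Y_1\cdots Y_{t-1},\qquad V_t=Y_{t+1}\cdots Y_k,\qquad B_t=QY_1Q\cdots QY_{t-1}Q,
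\]
where $B_1=Q$.

The entry $W_{ii}$ is the sum of $X_{ij_0}(Y_1)_{j_0j_1}\cdots(Y_k)_{j_{k-1}j_k}$ over all $j_0,\dots,j_k$ with $j_k=i$. Sorting the terms by the first $t$ for which $j_t=i$ gives
\begin{equation}\label{eq:return}
W_{ii}=X_{ii}\,(V_0)_{ii}+\sum_{t=1}^k(XB_tY_t)_{ii}\,(V_t)_{ii}.
\end{equation}

Each $QYQ$ is $\mathcal F_i$-measurable, hence so is $B_t$, and $\|B_t\|\le K^{t-1}$. Deleting one factor $Q$ from a product changes $\Tr$ by the $(i,i)$ entry of a cyclic product of the other factors. Deleting all $t$ of them in turn gives $|\tr B_t-\tr U_t|\le tK^{t-1}/n$. So by Lemmas \ref{lem:form} and \ref{lem:norm}, the variables
\[
\eta_{i,0}=X_{ii},\qquad \eta_{i,t}=(XB_tY_t)_{ii}-\vp(xy_t)\tr U_t\quad(1\le t\le k)
\]
satisfy
\begin{equation}\label{eq:eta}
\E|\eta_{i,t}|^2\le\frac Cn\,\E K^{2k}=O(n^{-1+\epsilon}).
\end{equation}
Since $\tr U_t$ does not depend on $i$, the average of \eqref{eq:return} over $i$ is
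\begin{equation}\label{eq:rec}
\tr W=\sum_{t=1}^k\vp(xy_t)\,\tr U_t\,\tr V_t+R,\qquad
R=\frac1n\sum_{i=1}^n\sum_{t=0}^k\eta_{i,t}\,(V_t)_{ii}.
\end{equation}

The first formula in \eqref{eq:rec} shows that $|R|\le(k+1)K^{k+1}$. Use this bound on $|R|^{p-1}$, and the second formula on the remaining factor $|R|$. The Cauchy--Schwarz inequality, \eqref{eq:eta} and Lemma \ref{lem:norm} then give
\[
\E|R|^p\le C\max_{i,t}\E\bigl[|\eta_{i,t}|\,K^{p(k+1)}\bigr]=O(n^{-1/2+\epsilon}).
\]
Thus $R\to0$ in every $L^p$.

The words $U_t$ and $V_t$ are shorter than $W$. By the induction hypothesis and H\"older's inequality, $\tr U_t\,\tr V_t\to\vp(u_t)\vp(v_t)$ in every $L^p$. Therefore $\tr W$ converges in every $L^p$ to $\sum_t\vp(xy_t)\vp(u_t)\vp(v_t)$, which equals $\vp(w)$ by Lemma \ref{lem:limit}.
\end{proof}

We now supply the proofs of the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:limit}]
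Both sides are linear in each of $x,y_1,\dots,y_k$. So we may replace $x$ by one of the semi-circular generators, say $s$, and each $y_t$ by one of the generators $s_r,d_j,d_j^*$. Then $\vp(sy_t)$ is $1$ if $y_t$ is $s$, and $0$ otherwise. For a formal monomial $P$ in the generators, put
\[
L(P)=\sum_{P=usv}\vp(u)\vp(v),
\]
where the sum is over the occurrences of $s$ in $P$. Extend $L$ linearly. We must show that $\vp(sP)=L(P)$.

If $P$ is a polynomial in $s$ alone, this is Fact \ref{ft:catalan}. So it suffices to show that both sides vanish on every other alternating product $P=a_1\cdots a_r$.

Let $g$ be a polynomial and $b$ an alternating product. Splitting $g(s)$ into a centred part and a constant shows that $\vp(g(s)b)=0$ if the first factor of $b$ is not a polynomial in $s$. Likewise $\vp(bg(s))=0$ if the last factor is not. Now $sP$ has the form $g(s)b$ just described, so $\vp(sP)=0$. Also, $L(P)$ is a linear combination of terms
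\[
\vp(a_1\cdots a_{j-1}s^\alpha)\,\vp(s^\beta a_{j+1}\cdots a_r),
\]
where $a_j$ is a polynomial in $s$. Since $P\ne a_j$, we have $j>1$ or $j<r$, and the corresponding factor vanishes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
For every letter $Y$ and every integer $q\ge1$ we claim that
\[
\E\|Y\|^{2q}\le\E\Tr(YY^*)^q=O(n).
\]
For a constant letter this holds because $\tr(YY^*)^q$ converges. For a random letter, $\E\Tr(YY^*)^q$ is a sum over closed walks of length $2q$ in $\{1,\dots,n\}$, and each term is $O(n^{-q})$ by H\"older's inequality. A term vanishes if some undirected edge or loop is used exactly once. Each remaining walk has at most $q$ distinct edges, and hence at most $q+1$ vertices. There are $O(n^{q+1})$ such walks, which proves the claim.

Thus $\E K^p\le(\E K^{2q})^{p/(2q)}=O(n^{p/(2q)})$ whenever $2q\ge p$. Now take $q$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:form}]
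The $i$-th rows and columns of the random letters are jointly independent of $\mathcal F_i$. We condition on $\mathcal F_i$ and treat $B$ as fixed.

If $Y$ is constant, then $\vp(xy)=0$, and $(XBY)_{ii}=\sum_jX_{ij}(BY)_{ji}$ has second absolute moment $\frac1n\sum_j|(BY)_{ji}|^2\le\frac1n\|B\|^2\|Y\|^2$.

If $Y$ is random, then
\[
(XBY)_{ii}-\vp(xy)\tr B=\frac1n\sum_{j,h}B_{jh}\,\xi_{jh},\qquad
\xi_{jh}=nX_{ij}Y_{hi}-\vp(xy)\delta_{jh},
\]
and $\E|\xi_{jh}|^2\le C$. The vectors $(X_{ij},Y_{ji})$, $1\le j\le n$, are independent and have mean zero. It follows that $\E[\xi_{jh}\overline{\xi_{j'h'}}]=0$ when $\{j,h\}\ne\{j',h'\}$. Indeed, if some index occurs exactly once among $j,h,j',h'$, the product has a factor of mean zero that is independent of the rest. Otherwise $j=h\ne j'=h'$. Then the two variables are independent, and one of $j,j'$ differs from $i$, so one of the variables has mean zero by \eqref{eq:cov}. The second absolute moment is therefore at most
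\[
\frac C{n^2}\sum_{j,h}|B_{jh}|\bigl(|B_{jh}|+|B_{hj}|\bigr)\le\frac{2C}{n^2}\sum_{j,h}|B_{jh}|^2\le\frac{2C}n\|B\|^2.
\]
In both cases, taking expectations gives the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:brown}}\label{sec:brown}

The proof in \cite{AB} takes from \cite{ORSV} that the product is $R$-diagonal, and then computes an $S$-transform. We instead compare moments directly. For circular factors, the identity between products and powers goes back to Haagerup and Larsen \cite{HL}. The labelling below is a version for words of the cyclic block matrices used in \cite{BJW} and \cite{ORSV}.

Read indices modulo $m$. View the symbol $e_r$ as an arrow from $r-1$ to $r$, and $e_r^*$ as an arrow from $r$ to $r-1$. A word in these symbols is a \emph{path} if each arrow starts where the previous one ends. Let $\widehat w$ be the word obtained from $w$ by replacing every $e_r$ by $c$ and every $e_r^*$ by $c^*$.

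\begin{lemma}\label{lem:path}
If $m\ge2$, then $\vp(w)=\vp(\widehat w)$ for every path $w$.
\end{lemma}

To pass to Brown measures we quote two published results.

\begin{result}[Brown \cite{Brown}]\label{res:brown}
The measure $\mu_a$ depends only on the $*$-distribution of $a$. For a polynomial $f$, the measure $\mu_{f(a)}$ is the image of $\mu_a$ under $f$.
\end{result}

\begin{result}[Haagerup and Larsen \cite{HL}]\label{res:circular}
The Brown measure of a circular element is the uniform probability measure on the unit disc.
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:brown}]
Both $e_1\cdots e_m$ and its adjoint are paths from $0$ to $0$, so every word in these two is a path. By Lemma \ref{lem:path}, $e_1\cdots e_m$ and $c^m$ have the same $*$-distribution. By Results \ref{res:brown} and \ref{res:circular}, $\mu_{e_1\cdots e_m}$ is the image of the uniform measure on the unit disc under $z\mapsto z^m$. This image is invariant under rotations, and for $t\le1$ it gives mass $(t^{1/m})^2$ to $\{|z|\le t\}$.
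\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Only the joint $*$-distribution of the $e_r$ matters, so Lemma \ref{lem:limit} applies to them. It also applies to $c$. Since $\vp(cc)=\vp(c^*c^*)=0$, it shows by induction that $\vp$ vanishes on every word with unequal numbers of $c$ and $c^*$.

We use induction on the length of $w$, the empty word being trivial. Let $w=xy_1\cdots y_k$ be a path. Then $u_t=y_1\cdots y_{t-1}$ and $v_t=y_{t+1}\cdots y_k$ are shorter paths. Lemma \ref{lem:limit} and the induction hypothesis give
\[
\vp(w)-\vp(\widehat w)=\sum_{t=1}^k\bigl(\vp(xy_t)-\vp(\widehat x\,\widehat y_t)\bigr)\,\vp(\widehat u_t)\,\vp(\widehat v_t).
\]
If $\vp(\widehat u_t)\ne0$, then $u_t$ has equally many forward and backward arrows, so $y_t$ starts where $x$ ends. Hence $xy_t$ is one of
\[
e_re_r^*,\qquad e_r^*e_r,\qquad e_re_{r+1},\qquad e_{r+1}^*e_r^*.
\]
As $m\ge2$, the elements $e_r$ and $e_{r+1}$ are free, so $\vp$ takes the values $1,1,0,0$ on these words. It takes the same values on $cc^*$, $c^*c$, $cc$ and $c^*c^*$. Thus every term of the sum is zero.
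\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} K. Adhikari and A. Bose, \emph{Brown measure and asymptotic freeness of elliptic and related matrices}, arXiv:1710.08160 (2017).

\bibitem{And} G. W. Anderson, \emph{Convergence of the largest singular value of a polynomial in independent Wigner matrices}, Ann. Probab. \textbf{41} (2013), 2103--2181.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An introduction to random matrices}, Cambridge University Press, 2010.

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, second ed., Springer, 2010.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023), 419--487.

\bibitem{Brown} L. G. Brown, \emph{Lidskii's theorem in the type II case}, Geometric methods in operator algebras (Kyoto, 1983), Pitman Res. Notes Math. Ser., vol. 123, Longman, 1986, pp. 1--35.

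\bibitem{BJW} Z. Burda, R. A. Janik and B. Waclaw, \emph{Spectrum of the product of independent random Gaussian matrices}, Phys. Rev. E \textbf{81} (2010), 041132.

\bibitem{CD} M. Capitaine and C. Donati-Martin, \emph{Strong asymptotic freeness for Wigner and Wishart matrices}, Indiana Univ. Math. J. \textbf{56} (2007), 767--803.

\bibitem{Dyk} K. Dykema, \emph{On certain free product factors via an extended matrix model}, J. Funct. Anal. \textbf{112} (1993), 31--60.

\bibitem{HL} U. Haagerup and F. Larsen, \emph{Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras}, J. Funct. Anal. \textbf{176} (2000), 331--367.

\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Sharp bounds for sums associated to graphs of matrices}, J. Funct. Anal. \textbf{262} (2012), 2272--2288.

\bibitem{MSbook} J. A. Mingo and R. Speicher, \emph{Free probability and random matrices}, Fields Institute Monographs, vol. 35, Springer, 2017.

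\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the combinatorics of free probability}, Cambridge University Press, 2006.

\bibitem{ORSV} S. O'Rourke, D. Renfrew, A. Soshnikov and V. Vu, \emph{Products of independent elliptic random matrices}, J. Stat. Phys. \textbf{160} (2015), 89--119.

\bibitem{PS} F. Parraud and K. Schnelli, \emph{Asymptotic freeness through unitaries generated by polynomials of Wigner matrices}, arXiv:2208.02118 (2022).

\bibitem{Sblog} R. Speicher, \emph{Asymptotic freeness of Wigner matrices}, blog post, 3 February 2019, \url{https://rolandspeicher.com/2019/02/03/asymptotic-freeness-of-wigner-matrices/}.

\bibitem{V91} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. \textbf{104} (1991), 201--220.

\bibitem{V98} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, V: Noncommutative Hilbert transforms}, Invent. Math. \textbf{132} (1998), 189--227.

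\end{thebibliography}

\end{document}
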